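# Conformal Inference Without a Group: Rigidity and a Sharp Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal inference by permutations is exact for every conformity score when the data are exchangeable and the permutations form a group. We determine how far the group requirement can be relaxed. Validity for all scores at a single attainable level already forces a group. If a set of $n$ permutations differs from the nearest group in $m$ elements, then some score loses coverage of order at least $\min\{m/n,(m/n^2)^{1/3}\}$ on i.i.d. data. Explicit sets attain this order throughout the range of $m$. In particular, a frozen Monte Carlo sample of permutations has worst-case error of order at least $n^{-1/3}$, which exceeds the Monte Carlo rate $n^{-1/2}$.

## 1 Introduction

Let $Z_t=(X_t,Y_t)$, $1\le t\le T$, be observations whose last few responses are to be predicted. Chernozhukov, Wüthrich and Zhu (2018), henceforth CWZ, test a candidate for these responses by comparing a score $S(Z)$ with its values on the rearrangements $Z^\pi$, where $\pi$ ranges over a fixed set $\Pi$ of $n$ permutations. The score may contain any learning algorithm. Their Theorem 1 gives exact validity on exchangeable data under a condition on the randomization quantiles, which they describe as the weakest known to them. Groups satisfy the condition for every score, but the theorem is stated for general $\Pi$. This leaves open whether other sets offer the same protection, exactly or approximately.

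This paper answers both questions. No other set is exact for all scores, even at one of the levels $1/n,\dots,(n-1)/n$. Moreover, if $m$ permutations must be added or removed to turn $\Pi$ into a group, the worst-case loss of coverage $\Delta$ at a level bounded away from 0 and 1 satisfies
$$
c\,\min\Big\{\frac mn,\Big(\frac m{n^2}\Big)^{1/3}\Big\}\le\Delta\le\frac mn .
$$
Both bounds are attained up to constants. Thus each of the first $\sqrt n$ defects costs order $1/n$, however the defects are arranged. Further defects can be made to cancel partly, but only down to the cube root.

The key idea is to view a score as an ordering of the symmetric group. A random ordering can be biased in any prescribed direction at almost no cost in rejection rate. We choose the bias so that a sparse set of elements is rejected with room to spare. Postponing these elements then causes others to be rejected as well.

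The sufficiency of a group goes back to Hoeffding (1952); Koning and Hemerik (2024) study which subgroup to use. Particular non-groups are known to fail (Southworth, Kim and Owen, 2009; Ramdas et al., 2023), and an extra random permutation repairs any set (Hemerik and Goeman, 2018; Ramdas et al., 2023). Barber and Ramdas (2026) and Paul and Kuchibhotla (2026) give guarantees for resampling tests when joint exchangeability or group invariance fails. Barber and Pananjady (2025) treat the complementary problem of non-exchangeable data. By contrast, we prove a lower bound for every set $\Pi$, and we know of no earlier bound of this kind. Combinatorially, the problem concerns the largest degenerate induced subgraph of a Cayley digraph, and the nominal level corresponds to the Turán-type bound of Alon, Kahn and Seymour (1987). At level $1/n$, our rigidity statement for fixed $\Pi$ is a directed form of the equality case in Turán's theorem.

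Section 2 gives the setup and two examples, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

## 2 Conformal Inference for a General Permutation Scheme

### 2.1 Worst-Case Coverage

Let $G$ be the symmetric group on $\{1,\dots,T\}$, with identity $e$. Write $Z^\pi=(Z_{\pi(t)})_t$, so that $(Z^g)^\pi=Z^{g\pi}$. A *scheme* is a set $\Pi\subset G$ with $e\in\Pi$ and $|\Pi|=n\ge2$. A *score* is any measurable real function $S$ of the data. At the true responses, the $p$-value is
$$
\hat p=\frac1n\sum_{\pi\in\Pi}\mathbf 1\{S(Z^\pi)\ge S(Z)\}.
$$
The prediction set of CWZ fails to cover exactly when $\hat p\le\alpha$. Only $k=\lfloor\alpha n\rfloor$ matters, so for $1\le k<n$ we define
$$
\Delta_k(\Pi)=\sup P(\hat p\le k/n)-k/n ,
$$
where the supremum is over all scores and all exchangeable laws of $Z$.

Given a linear ordering $\prec$ of $G$, put
$$
C_v=\{z:z\preceq v\},\qquad r(v)=|v\Pi\cap C_v| .
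$$
Call $v$ *rejected* if $r(v)\le k$, and let $R(\prec)$ be the fraction of $G$ that is rejected.

**Lemma 1 (Scores as Orderings).** *We have $k/n+\Delta_k(\Pi)=\max_\prec R(\prec)$. One score, depending only on the ranks of the responses, attains this value for all i.i.d. data with continuously distributed responses.*

A uniformly random ordering has $ER=k/n$, so $\Delta_k(\Pi)\ge0$.

### 2.2 Measuring the Distance from a Group

Define
$$
m=m(\Pi)=\min_{H\text{ subgroup of }G}|\Pi\,\triangle\,H|,\qquad 
\ell=\frac1n\,\big|\{(\pi,\pi')\in\Pi^2:\pi\pi'\notin\Pi\}\big| .
$$
Both numbers are less than $n$. The second can be computed without searching over subgroups. For the proofs we also need the function
$$
\zeta(x)=\mathbf 1_\Pi(x)-\frac1n\sum_{w\in\Pi}\mathbf 1_\Pi(wx),\qquad x\in G .
$$

**Lemma 2 (Nearly Closed Sets Are Nearly Groups).** *We have $\ell/2\le m\le32\ell$. In addition, $\sum_x|\zeta(x)|=2\ell$ and $\sum_x\zeta(x)^2\ge\ell/32$.*

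The first assertion is a standard stability fact, in the spirit of Fournier (1977) and Blum, Luby and Rubinfeld (1993).

### 2.3 Examples

**Block shifts.** The non-overlapping scheme of CWZ consists of the cyclic shifts by $0,b,\dots,(n-1)b$, where $T=nb$. Suppose that $b$ does not divide $T$ and one simply takes $n=\lfloor T/b\rfloor$. The shift $x$ by $b$ has order $N=T/\gcd(b,T)$. Order each coset as $v\prec vx\prec\dots\prec vx^{N-1}$. Then $N-n+1$ of its elements have $r=1$. Hence some score gives $\hat p=1/n$ with probability at least $1-\gcd(b,T)/b\ge1/2$. Holding the leftover observations fixed restores the group and avoids this failure.

**Frozen Monte Carlo samples.** Call $\Pi$ a *Sidon scheme* if $|x\Pi\cap y\Pi|\le1$ whenever $x\ne y$. Take $e$ together with $n-1$ independent uniform permutations, with $n$ at most polynomial in $T$. This is a Sidon scheme with probability tending to one as $T\to\infty$. Indeed, a nontrivial relation $\pi_1\pi_2^{-1}=\pi_3\pi_4^{-1}$ either determines one draw from the others or makes a uniform permutation an involution. Both events have superpolynomially small probability. Here $\Delta_k(\Pi)$ is the possible loss when the random seed is fixed before the score is chosen.

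## 3 Theory: Limits of Exact and Approximate Validity

### 3.1 Exact Validity

Say that a scheme is *valid at level $\alpha$* for a score if $P(\hat p\le\alpha)\le\alpha$ under every exchangeable law.

**Theorem 1 (Rigidity).** *Fix one integer $k$ with $1\le k<n$.*

1. *A scheme is valid at level $k/n$ for all scores if and only if it is a group.*
2. *A random scheme of size $n$, independent of the data, is valid at level $k/n$ for all scores if and only if $\sigma^{-1}\Pi$ has the same law as $\Pi$, where $\sigma$ is drawn uniformly from $\Pi$.*
3. *Let $L$ be a subgroup, and let $\Pi$ be a fixed scheme whose cosets $\pi L$ are distinct. Then $\Pi$ is valid at level $k/n$ for all $L$-invariant scores if and only if $\Pi L=HL$ for some subgroup $H$. In that case $\Pi$ and $H$ give the same $p$-value for every such score.*

Part 2 shows that the random recentering of Hemerik and Goeman (2018) and Ramdas et al. (2023) produces every valid random scheme. Part 3 covers scores that treat the training observations symmetrically, such as the penalized regression score of CWZ.

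### 3.2 Approximate Validity

The next theorem is the main result.

**Theorem 2 (Cube-Root Law).** *For each $a\in(0,1/2]$ there is $c(a)>0$ with the following property. For every $T$, every scheme $\Pi$ and every integer $k\ge2$ with $a\le k/n\le1-a$,*
$$
c(a)\min\Big\{\frac mn,\Big(\frac m{n^2}\Big)^{1/3}\Big\}\le\Delta_k(\Pi)\le\frac mn .
$$
*The upper bound holds for all $1\le k<n$.*

When $m\le\sqrt n$, this determines the order of $\Delta_k$ for every scheme. When a fixed fraction of the products $\pi\pi'$ falls outside $\Pi$, a worst-case error of $\varepsilon$ requires at least order $\varepsilon^{-3}$ permutations. The theorem also handles levels that are not multiples of $1/n$.

**Corollary 1 (Arbitrary Levels).** *If a scheme is valid at a level $\alpha\in(0,1)$ for all scores, then $m(\Pi)\le C(\alpha)$, where $C(\alpha)$ does not depend on $n$ or $T$.*

The constant cannot be replaced by zero. A group of order $n+1$ with one non-identity element removed has $R\le(k+1)/(n+1)$. It is therefore valid whenever $(k+1)/(n+1)\le\alpha<(k+1)/n$.

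### 3.3 Schemes That Attain the Bounds

**Theorem 3 (Sharpness).** *Let $i\ge0$ and $j\ge1$ be integers, and let $T\ge3(i+j)$.*

1. *There is a scheme with $m=3^i$ and $n=3^{i+j}-m$ such that, for all $k$,*
$$\Delta_k(\Pi)\le1.2\,\min\{m/n,(m/n^2)^{1/3}\}.$$
2. *There is a scheme with $m=3^i-1$ and $n=3^{i+j}-m$ such that, for all $k$,*
$$\Delta_k(\Pi)\ge\tfrac23(1-k/n)\,m/n .$$

Every pair $1\le m<n$ is within constant factors of a pair in each part. So neither side of Theorem 2 can be improved in order.

The constant obtained in Theorem 2 is very small. For Sidon schemes a separate construction gives a constant of moderate size. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $z_\alpha=\Phi^{-1}(\alpha)$.

**Theorem 4 (Sidon Schemes).** *Let $n\to\infty$ and $k/n\to\alpha\in(0,1)$. Every sequence of Sidon schemes satisfies*
$$
\liminf n^{1/3}\Delta_k(\Pi)\ge\big(3\varphi(z_\alpha)^2\big)^{1/3}.
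$$
*Along powers of 3, there are Sidon schemes with*
$$
\limsup n^{1/3}\Delta_k(\Pi)\le\big(3\alpha(1-\alpha)\big)^{1/3}.
$$

At $\alpha=0.1$, the two constants are about $0.45$ and $0.65$.

## 4 Conclusion

As a guarantee for arbitrary scores, the exactness theorem of CWZ cannot be extended beyond groups. The smallest possible cost of lying at distance $m$ from a group has order $\min\{m/n,(m/n^2)^{1/3}\}$. These are worst-case statements: the scores we construct depend on the scheme, and a particular score may behave much better. We have not determined the best constant in Theorem 4.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By exchangeability we may replace $Z$ by $Z^g$, where $g$ is uniform on $G$ and independent of $Z$. Given $Z$, order the elements $v\in G$ by decreasing $S(Z^v)$, breaking ties arbitrarily. The $p$-value at $Z^g$ is at least $r(g)/n$. Hence $P(\hat p\le k/n)\le\max R$.

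Conversely, take i.i.d. data with continuous responses. The rank vector $g(Z)\in G$ of the responses is uniform, and $g(Z^\pi)=g(Z)\pi$. Given an ordering, let $S(Z)$ be minus the position of $g(Z)$, with $S=0$ if responses tie. Then $\hat p=r(g(Z))/n$ almost surely. ∎

**Proof of Lemma 2.** If $H$ is a subgroup and $\pi\pi'\notin\Pi$, then $\pi\notin H$, or $\pi'\notin H$, or $\pi\pi'\in H\setminus\Pi$. Counting pairs gives $\ell\le2|\Pi\setminus H|+|H\setminus\Pi|$. Hence $\ell\le2m$.

Put $d(x)=|\Pi x\setminus\Pi|/n$. Then
$$d(x^{-1})=d(x),\qquad d(xy)\le d(x)+d(y),\qquad \sum_{x\in\Pi}d(x)=\ell .$$
Also $\zeta=d\ge0$ on $\Pi$, $\zeta=d-1\le0$ off $\Pi$, and $\sum\zeta=0$. Therefore $\sum|\zeta|=2\ell$.

If $\ell\ge n/32$, then $m<n\le32\ell$, and Cauchy–Schwarz on $\Pi$ gives $\sum\zeta^2\ge\ell^2/n\ge\ell/32$.

Suppose that $\ell<n/32$. Fewer than $n/4$ elements of $\Pi$ have $d>1/8$. If $d(x)\le1/2$, there are at least $n/2$ pairs $(\pi,\pi x)\in\Pi^2$. In one of them both entries have $d\le1/8$, and so $d(x)\le1/4$. It follows that
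$$H=\{d\le1/4\}=\{d\le1/2\}$$
is closed under products, and hence is a subgroup. On $\Pi\triangle H$ we have $|\zeta|\ge1/2$. Thus $m\le4\ell$ and $\sum\zeta^2\ge m/4\ge\ell/8$. ∎

## B Proof of Theorem 1

**Step 1: a general converse.** Let $V$ be a finite set. Let $(B,v)$ be random, with $v\in B\subset V$ and $|B|=n$. Suppose that for every ordering of $V$,
$$
P(v\text{ is among the first }k\text{ elements of }B)\le k/n. \tag{1}
$$
We claim that $v$ is uniform on $B$ given $B$.

The left side of (1) averages to $k/n$ over all orderings, so equality holds for each of them. Write $p(A,u)=P(B=A,v=u)$. Fix $u\ne u'$ and $C\subset V\setminus\{u,u'\}$. Compare an ordering that begins with $C,u,u'$ with the ordering obtained by swapping $u$ and $u'$. This gives
$$
\sum_{A\ni u,u'}\big(p(A,u)-p(A,u')\big)\,\mathbf 1\{|A\cap C|=k-1\}=0 .
$$
Fix an $n$-set $A_0$ containing $u$ and $u'$. Multiply by $(-1)^{|C|}$ and sum over $C\subset A_0\setminus\{u,u'\}$. For $A\neq A_0$, the terms cancel in pairs on adding or removing a fixed element of $A_0\setminus A$. What remains is
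$$
(-1)^{k-1}\binom{n-2}{k-1}\big(p(A_0,u)-p(A_0,u')\big)=0 ,
$$
which proves the claim. Conversely, conditional uniformity implies (1).

**Step 2: parts 1 and 2.** Take $V=G$ and $(B,v)=(g\Pi,g)$, with $g$ uniform and independent of $\Pi$. By the proof of Lemma 1, validity for all scores is equivalent to (1). By Step 1, this is equivalent to $(g\Pi,g)$ and $(g\Pi,g\sigma)$ having the same law.

The injective map $(B,v)\mapsto(v,v^{-1}B)$ sends these pairs to $(g,\Pi)$ and $(g\sigma,\sigma^{-1}\Pi)$. In each, the first entry is uniform and independent of the second. This proves part 2. For fixed $\Pi$, the condition reads $\sigma^{-1}\Pi=\Pi$ for all $\sigma\in\Pi$, which says that $\Pi$ is a group.

**Step 3: part 3.** Take $V=G/L$, $B_0=\{\pi L:\pi\in\Pi\}$ and $(B,v)=(gB_0,gL)$. Each ordering of $V$ defines an $L$-invariant score through the position of $g(Z)L$. So validity implies (1).

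Given $B=B_0$, the element $g$ is uniform on the stabilizer $H$ of $B_0$. By Step 1, $gL$ then takes every value in $B_0$. Thus $HL=\Pi L$.

Conversely, if $HL=\Pi L$, every coset in $B_0$ contains exactly $|H\cap L|$ elements of $H$. The two $p$-values therefore agree, and groups are valid at all levels. ∎

## C Proofs of Theorem 2 and Corollary 1

For the upper bound, let $H$ be a nearest subgroup, and put $m_1=|\Pi\setminus H|$ and $m_2=|H\setminus\Pi|$. A rejected $v$ is among the first $k+m_2$ elements of $vH$. Hence
$$
R\le\min\Big\{1,\frac{k+m_2}{n+m_2-m_1}\Big\}\le\frac{k+m}{n+m_2}\le\frac{k+m}{n}.
$$

For the lower bound, assume that $\Pi$ is not a group. By Lemma 2, it suffices to prove the bound with $\ell$ in place of $m$. Put $s_w=|w\Pi\setminus\Pi|$, so that $\sum_{w\in\Pi}s_w=n\ell$. Step 1 describes a way to improve an ordering. Step 2 applies it when $\ell$ is bounded, and Steps 3–5 apply it when $\ell$ is large.

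**Step 1: postponement.** Fix an ordering and a set $W\subset G$. Call $v$ *gained* if $v\notin W$, $r(v)=k+j$ for some $j\ge1$, and at least $j$ elements $w\in W\cap v\Pi\cap C_v$ satisfy
$$
|w\Pi\cap C_v|\le k. \tag{2}
$$
We construct an ordering that rejects all rejected elements and all gained elements.

Number the original positions $1,\dots,|G|$. For each rejected $w\in W$, let $\tau(w)$ be the original position of the $(k+1)$-st element of $w\Pi$. Move $w$ to position $\tau(w)-1/2$. Make these moves simultaneously and break ties arbitrarily.

No element moves earlier, so $r$ does not increase at an unmoved element. At a moved element $w$, only the original first $k$ elements of $w\Pi$ can count toward $r(w)$. Thus no rejection is lost. Each $w\in W\cap C_v$ satisfying (2) is rejected and is moved past the original position of $v$. Hence every gained $v$ becomes rejected.

Consequently, if $(\prec,W)$ is random and its law is invariant under left multiplication by $G$, then
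$$
k/n+\Delta_k(\Pi)\ge ER(\prec)+P(e\text{ is gained}). \tag{3}
$$

**Step 2: bounded $\ell$.** The set $\{w:w\Pi=\Pi\}$ is a subgroup properly contained in $\Pi$, and $\Pi$ is a union of its cosets. It therefore has at most $n/2$ elements. So some $w\in\Pi$ has $1\le s_w\le2\ell$. Choose $z\in\Pi\setminus w\Pi$.

Order $G$ by i.i.d. uniform labels on $(0,1)$, and put each element in $W$ independently with probability $1/2$. Then $e$ is gained if all of the following hold:

- $r(e)=k+1$ and $w,z\in C_e$;
- every element of $w\Pi\setminus\Pi$ comes after $e$;
- $w\in W$ and $e\notin W$.

Indeed, in that case $w\Pi\cap C_e\subset(\Pi\cap C_e)\setminus\{z\}$.

The first event has probability at least $k(k-1)/n^3\ge a^2/(2n)$. Given it, the label of $e$ has mean $(k+1)/(n+1)\le1-a/2$. By Jensen's inequality, the second event then has conditional probability at least $(a/2)^{2\ell}$. Since $ER=k/n$, (3) yields
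$$
\Delta_k(\Pi)\ge\frac{a^2}{8n}\Big(\frac a2\Big)^{2\ell}.
$$
This proves the theorem for $\ell\le\ell_0(a)$, for any fixed $\ell_0(a)$. From now on $\ell$, and hence $n$, is sufficiently large in terms of $a$.

**Step 3: biasing the ordering costs almost nothing.** Put $\theta=a/8$, and let $f:G\to[-1/2,1/2]$ be any function. Draw independent labels
$$
U_z=\begin{cases}0&\text{with probability }\theta(1-f(z)),\\ 1&\text{with probability }\theta(1+f(z)),\\ \text{uniform on }(0,1)&\text{with probability }1-2\theta.\end{cases}
$$
Order $G$ by increasing label, breaking ties at random. We show that
$$
ER\ge k/n-\exp(-a^2n/8). \tag{4}
$$

Fix $v$. Let $\nu$ count the labels in $v\Pi$ that equal 0 or 1, and let $F$ count those that equal 0. The law of $\nu$ is $\mathrm{Bin}(n,a/4)$, whatever $v$ and $f$ are. Hoeffding's inequality gives $P(\nu>an/2)\le\exp(-a^2n/8)$.

Suppose that $\nu\le an/2$, so that $\nu\le\min(k,n-k)$. Condition on which labels are 0 and which are 1. Then $v$ is rejected if $U_v=0$, is not rejected if $U_v=1$, and is otherwise rejected with probability $(k-F)/(n-\nu)$.

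Let $b=(1-f)/2$, and let $\bar b(v)$ be the average of $b$ over $v\Pi\setminus\{v\}$. Given $\nu$ alone, the extreme labels occupy a uniform $\nu$-subset of $v\Pi$. An extreme label at $z$ equals 0 with probability $b(z)$. Therefore
$$
P(v\text{ is rejected}\mid\nu)=\frac\nu n\,b(v)+\frac{n-\nu}{n}\cdot\frac{k-\nu\bar b(v)}{n-\nu}
=\frac kn+\frac\nu n\big(b(v)-\bar b(v)\big).
$$
The functions $b$ and $\bar b$ have the same average over $G$. Averaging over $v$ proves (4).

**Step 4: choosing the bias.** Set
$$
\delta=\frac14\min\Big\{\frac\ell n,\Big(\frac\ell{n^2}\Big)^{1/3}\Big\},\qquad \sigma=\frac{\ell}{\delta n},\qquad\kappa=\frac{\delta n}{256}.
$$
Then
$$\sigma\ge4,\qquad \sigma^2\ge64\delta\ell,\qquad \delta\le n^{-1/3}/4,\qquad \kappa\ge\ell^{2/3}/1024 .$$

Let $(\xi_y)_{y\in G}$ be i.i.d., equal to $1$ and to $-1$ with probability $\delta$ each, and equal to 0 otherwise. Define
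$$
W=\{y:\xi_y=1\},\qquad h(z)=\sum_y\xi_y\,\zeta(y^{-1}z),\qquad f=\tfrac12\,\mathrm{clip}(h/\sigma),
$$
where clip is the projection onto $[-1,1]$. Given $\xi$, draw the ordering of Step 3. The law of $(\prec,W)$ is left invariant.

For $w\in\Pi$, put
$$D_w=\sum_{z\in w\Pi}f(z)-\sum_{z\in\Pi}f(z).$$
We claim that
$$
\sum_{w\in\Pi}P(w\in W,\ D_w\ge\kappa)\ge\kappa. \tag{5}
$$

Let $\chi_w(x)=\mathbf 1_\Pi(x)-\mathbf 1_\Pi(wx)$. Then $D_w=\sum_x\chi_w(x)f(wx)$, and $\zeta$ is the average of $\chi_w$ over $w\in\Pi$. Both $\chi_w$ and $\zeta$ are nonnegative on $\Pi$ and nonpositive off $\Pi$. Hence $\chi_w\zeta\ge0$.

Let $f^\pm$ and $D_w^\pm$ be the values obtained by setting $\xi_w=\pm1$. Since clip is nondecreasing and 1-Lipschitz,
$$
f^+(wx)-f^-(wx)=\eta_{w,x}\,\zeta(x)/\sigma\quad\text{for some }\eta_{w,x}\in[0,1].
$$
The sum defining $h(wx)$, without its term $y=w$, has mean zero and variance at most
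$$2\delta\sum\zeta^2\le4\delta\ell\le\sigma^2/16 .$$
With probability at least $3/4$, it lies in $[-\sigma/2,\sigma/2]$. In that case no clipping occurs, and we may take $\eta_{w,x}=1$.

Put $\Gamma_w=D_w^+-D_w^-$. Lemma 2 now gives
$$
0\le\Gamma_w\le\frac{2\ell}\sigma=512\kappa,\qquad 
\frac1n\sum_{w\in\Pi}E\Gamma_w\ge\frac{3}{4\sigma}\sum_x\zeta(x)^2\ge6\kappa .
$$
Hence $n^{-1}\sum_wP(\Gamma_w\ge2\kappa)\ge1/128$.

Reversing the signs of all $\xi_y$ with $y\ne w$ shows that $D_w^+$ and $-D_w^-$ have the same law. On $\{\Gamma_w\ge2\kappa\}$, one of the two is at least $\kappa$. Thus
$$P(D_w^+\ge\kappa)\ge\tfrac12P(\Gamma_w\ge2\kappa).$$
Since $D_w^+$ is independent of $\xi_w$, the left side of (5) is at least $\delta n/256=\kappa$.

**Step 5: counting the gains.** For $0<t<1$, write
$$p_z(t)=P(U_z\le t\mid\xi)=\theta(1-f(z))+(1-2\theta)t ,$$
and define
$$
M_w=\sup_{0<t<1}\Big|\sum_{z\ne e}(\mathbf 1_\Pi-\mathbf 1_{w\Pi})(z)\,\big(\mathbf 1\{U_z\le t\}-p_z(t)\big)\Big| .
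$$
Given $\xi$, the sum has at most $2s_w$ nonzero terms, and they are independent. Symmetrize, sort the labels, and apply Doob's $L^2$ inequality to the resulting random walk. This gives
$$E(M_w\mid\xi)\le4\sqrt{2s_w}\le6\sqrt{s_w}.$$

Call $w\in\Pi$ *useful* if
$$w\in W,\qquad D_w\ge\kappa,\qquad U_w=0,\qquad M_w\le\theta\kappa/2 .$$
Let $Q$ be the number of useful elements. Since $D_e=0$, the identity is never useful, and $Q$ does not depend on $U_e$. By (5), the bound $P(U_w=0\mid\xi)\ge\theta/2$, and the inequalities of Markov and Jensen,
$$
EQ\ge\frac{\theta\kappa}2-\delta\sum_{w\in\Pi}\frac{12\sqrt{s_w}}{\theta\kappa}
\ge\frac{\theta\kappa}2-\frac{3072\sqrt\ell}{\theta}\ge\frac{\theta\kappa}4 .
$$
The last step holds for large $\ell$, because $\kappa\ge\ell^{2/3}/1024$.

Also $Q\le|W\cap\Pi|$, so $EQ^2\le2(\delta n)^2$. Put $J=\lfloor\theta\kappa/8\rfloor$. The Paley–Zygmund inequality gives
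$$
P(Q\ge J)\ge p_0:=2^{-23}\theta^2 .
$$

Let $U_{(1)}\le\dots\le U_{(n-1)}$ be the labels of $\Pi\setminus\{e\}$, and let $\nu'$ count the extreme ones. For large $n$ we have $J+1\le an/2$. Condition on the numbers of zeros and ones, and suppose that $\nu'\le an/2$. Then $U_{(k)}$ and $U_{(k+J)}$ lie in $(0,1)$, and their difference has the $\mathrm{Beta}(J,n-\nu'-J)$ law. Its mean is at least $J/n$, and its variance is at most the squared mean divided by $J$. By Chebyshev's inequality, the event
$$
\mathcal E=\{Q\ge J,\ \ e\notin W,\ \ U_{(k+J)}-U_{(k)}\ge J/(2n)\}
$$
satisfies, for large $\ell$,
$$P(\mathcal E)\ge p_0-\delta-4/J-\exp(-a^2n/8)\ge p_0/2 .$$

The event $\mathcal E$ is determined by $\xi$ and the labels other than $U_e$. Given these, on $\mathcal E$, we have $U_{(k)}<U_e<U_{(k+J)}$ with probability at least $J/(4n)$. When this happens, $k<r(e)\le k+J$.

For every $t$ we have $\sum_z(\mathbf 1_\Pi-\mathbf 1_{w\Pi})(z)p_z(t)=\theta D_w$. Taking $t=U_e$, we obtain for each useful $w$
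$$
|\Pi\cap C_e|-|w\Pi\cap C_e|\ge\theta D_w-M_w\ge\theta\kappa/2\ge J .
$$
The term $z=e$ omitted from $M_w$ can only help, since its coefficient is nonnegative and its indicator equals 1. So every useful $w$ satisfies (2) with $v=e$, and $e$ is gained.

Combining (3) and (4),
$$
\Delta_k(\Pi)\ge\frac{p_0J}{8n}-\exp(-a^2n/8)\ge c\,a^3\delta
$$
for large $\ell$, with $c>0$ absolute. ∎

**Proof of Corollary 1.** Since $m<n$, we may assume that $n$ is large in terms of $\alpha$. Apply Theorem 2 with $k=\lfloor\alpha n\rfloor$ and $a=\min(\alpha,1-\alpha)/2$. Validity gives $\Delta_k<1/n$. Therefore
$$c(a)\,m^{2/3}\le c(a)\min\{m,(mn)^{1/3}\}<1 .\qquad∎$$

## D Proof of Theorem 3

**Step 1: a spectral bound.** This step uses the expander mixing argument of Alon and Chung (1988). Let $\Pi$ lie in an abelian subgroup $H$ of order $N$. Each left coset of $H$ carries a copy of the same ordering problem, so it suffices to order $H$.

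Let $\mu$ be the uniform law on $H$. Let $\lambda$ be the maximum of $n^{-1}|\sum_{\pi\in\Pi}\chi(\pi)|$ over the nontrivial characters $\chi$ of $H$. For $B\subset H$, put $d_B(v)=|v\Pi\cap B|/n-\mu(B)$. Parseval's identity gives
$$
\|d_B\|_{L^2(\mu)}^2\le\lambda^2\mu(B)(1-\mu(B)). \tag{6}
$$

Write $\varepsilon=\Delta_k(\Pi)$ and take an optimal ordering. Let $B$ consist of the first $\lceil(k/n+2\varepsilon/3)N\rceil$ rejected elements. The last element of $B$ and the rejected elements after it number at least $\varepsilon N/3$. Each of them has $d_B\le-2\varepsilon/3$. By (6), $4\varepsilon^3/27\le\lambda^2/4$, so
$$
\Delta_k(\Pi)\le1.2\,\lambda^{2/3}. \tag{7}
$$

**Step 2: the constructions.** Embed $H=\mathbb F_3^{i+j}$ in $G$ using disjoint 3-cycles. Let $\Pi=H\setminus M$, where $M\subset H\setminus\{0\}$ and $|M|\le N/3$. Then $m(\Pi)=|M|$. Indeed, a subgroup containing $H$ is at distance at least $|M|$. Any other subgroup meets $H$ in at most $N/3$ elements, and so misses at least $N/3$ elements of $\Pi$.

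For part 1 with $j>i$, take any $M$ of size $3^i$. Then $m^2\le n$, and the bound $\Delta_k\le m/n$ suffices.

For part 1 with $j\le i$, we use the graph of a perfect nonlinear function (see Nyberg, 1991). Identify $H$ with $\mathbb F_{3^i}\times\mathbb F_3^j$. Choose a surjective linear map $\Lambda:\mathbb F_{3^i}\to\mathbb F_3^j$ and a nonzero $y_0\in\mathbb F_3^j$, and set
$$
M=\{(u,\Lambda(u^2)+y_0):u\in\mathbb F_{3^i}\}.
$$
The sum of a nontrivial character over $M$ is zero if the character is trivial on the second factor. Otherwise it is a quadratic Gauss sum of modulus $\sqrt m$. Hence $\lambda\le\sqrt m/n$. Now (7), together with $\Delta_k\le m/n$, proves part 1.

For part 2, let $K$ be a subgroup of $H$ of order $3^i$, and let $M=K\setminus\{0\}$. List $k-1$ elements of $H\setminus K$ first, and the elements of $K$ next. Since $\Pi\cap K=\{0\}$, all these $k+m$ elements are rejected. Therefore
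$$
\Delta_k(\Pi)\ge\frac{k+m}{n+m}-\frac kn=\Big(1-\frac kn\Big)\frac m{n+m}\ge\frac23\Big(1-\frac kn\Big)\frac mn .\qquad∎
$$

## E Proof of Theorem 4

Write $\alpha_n=k/n$.

**Proof of the first claim.** Fix $0<\beta<\varphi(z_\alpha)$ and $\eta\in(0,1)$. Let $\mathcal N$ be standard normal, and put
$$\psi(x)=\Phi\big((z_\alpha\sqrt{1+s^2}-x)/s\big).$$
Then $E\psi(\mathcal N)=\alpha$ and $E\psi'(\mathcal N)=-\varphi(z_\alpha)/\sqrt{1+s^2}$. Fix $s>0$ so small that $E\psi'(\mathcal N)<-\beta$.

Let $\delta=(3\beta^2/n)^{1/3}$, and let $(t_y)_{y\in G}$ be i.i.d. uniform on $(0,1)$. Define
$$
W=\{y:t_y\le\delta\},\qquad\omega_y=t_y\mathbf 1_W(y),\qquad h(z)=\sum_{y:\,z\in y\Pi}\omega_y .
$$
Given these variables, put each $z\notin W$ in a set $B$ independently with probability $\psi(h(z)/\beta-c_n)$, where $c_n$ is chosen below. Order $G$ by listing $B$ first, then $W$ by increasing $t_y$, and then the rest.

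Fix $v$ and $z\in v\Pi\setminus\{v\}$. Then $P(z\in B\mid t_v)=b(\omega_v)$, where
$$
b(x)=(1-\delta)\,E\psi\big((\Sigma+x)/\beta-c_n\big)
$$
and $\Sigma$ is a sum of $n-2$ independent copies of $\omega_y$. The summands are bounded by $\delta\to0$ and have variance asymptotic to $\delta^3/3=\beta^2/n$. So $(\Sigma-E\Sigma)/\beta$ converges in law to $\mathcal N$.

By continuity and strict monotonicity of $\psi$, we can choose $c_n=E\Sigma/\beta+o(1)$ so that $b(0)=\alpha_n-\eta\delta$. Then $b'(x)\to E\psi'(\mathcal N)/\beta<-1$ uniformly on $[0,\delta]$. For large $n$ it follows that
$$b(x)+x\le\alpha_n-\eta\delta\qquad\text{for }0\le x\le\delta .$$
Since $E\omega_v=\delta^2/2$, we also have $P(z\in B)=\alpha_n-\eta\delta+O(\delta^2)$. This probability is the same for every $z\in G$.

For $z\in v\Pi\setminus\{v\}$, let $A_z=\{z\in B\}\cup\{t_z<\omega_v\}$. If $v\in B\cup W$ and $z\prec v$, then $A_z$ occurs. By the Sidon property, each $t_y$ with $y\ne v$ affects at most one of the events $A_z$. Given $t_v$, these $n-1$ events are therefore independent, each with probability at most $\alpha_n-\eta\delta$.

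By Hoeffding's inequality, $k$ or more of them occur with probability at most $\exp(-2(n-1)\eta^2\delta^2)=o(\delta)$. Hence
$$
ER\ge P(v\in B\cup W)-o(\delta)=\alpha_n+(1-\eta-o(1))\,\delta .
$$
Apply Lemma 1, and then let $\eta\downarrow0$ and $\beta\uparrow\varphi(z_\alpha)$.

**Proof of the second claim.** Let $n$ be a power of 3. Take $H=\mathbb F_n^2$, embedded in $G$ as in Appendix D, and
$$\Pi=\{(u,u^2):u\in\mathbb F_n\}.$$
A nonzero difference $(u-u',u^2-u'^2)$ determines $u$ and $u'$, so $\Pi$ is a Sidon scheme. Gauss sums give $\lambda=n^{-1/2}$. By (7), $\varepsilon=\Delta_k(\Pi)\to0$.

Fix an integer $J\ge2$ and an optimal ordering of $H$. Let $B$ consist of the first $kn$ rejected elements, so that $\mu(B)=\alpha_n$. Let $B_1,\dots,B_J$ be the next consecutive blocks of rejected elements, each of measure $\gamma=\lfloor\varepsilon n^2/J\rfloor/n^2$.

For $v\in B_j$, the set $v\Pi$ has at most $k$ points in $B\cup B_1\cup\dots\cup B_{j-1}$. Thus
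$$
(j-1)\gamma\le|d_B(v)|+\sum_{i=1}^J|d_{B_i}(v)| .
$$
Take $L^2(\mu)$ norms, and use (6) together with $\sum_{j\le J}(j-1)^2\ge(J-1)^3/3$. We obtain
$$
\Big(\frac{(J-1)^3\gamma^3}3\Big)^{1/2}\le n^{-1/2}\Big(\sqrt{\alpha_n(1-\alpha_n)}+J\sqrt\gamma\Big).
$$
Since $\gamma\to0$ and $\varepsilon\le J\gamma+J/n^2$, it follows that
$$\limsup n^{1/3}\varepsilon\le\frac J{J-1}\big(3\alpha(1-\alpha)\big)^{1/3}.$$
Letting $J\to\infty$ completes the proof. ∎
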